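# A Short Proof of Global Linear Convergence for Subsampled Newton under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Meng et al. (2020): under the strong growth condition, the regularized subsampled Newton method (R-SSN) converges linearly from any initialization with constant batch sizes. We view the entire Newton step as an inexact gradient step, so that the analysis reduces to one mean-square error estimate. The assumptions, step size and batch sizes are those of the original theorem. Its printed rate needs a correction, because a factor is lost in the published derivation. Our bound restores this factor and implies the printed rate whenever the upper bound on the regularized subsampled Hessians is at most one, which rescaling always arranges. For every larger value of that upper bound, we show that the printed rate is false.

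## 1 Introduction

Subsampled Newton methods minimize a finite sum using small random batches to estimate its gradient and Hessian. In general, their linear convergence guarantees require a growing gradient batch (Bollapragada et al., 2019). When a model interpolates its training data, the gradient noise vanishes at the solution. Stochastic gradient descent (SGD) then converges linearly with a fixed batch size (Schmidt and Le Roux, 2013; Vaswani et al., 2019).

Meng et al. (2020, Theorem 1) extend this conclusion to R-SSN. Their proof factors a quadratic form through the square root of the inverse Hessian and checks a positivity constraint. It then optimizes a quadratic involving three auxiliary constants, and averages over the Hessian batch in two cases. We show that the factorization, the optimization and the case split can all be removed. Their local and self-concordant results are separate theorems, which we do not treat.

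### 1.1 Contributions

In Section 3.1, we establish global linear convergence by comparing R-SSN with gradient descent. We count both the preconditioner and the sampling noise as error in the gradient. Two operator-norm bounds control this error, and the prescribed step size makes it smaller in mean square than the gradient itself.

In Section 3.2, we compare our rate with the printed one. We obtain exactly the one-step contraction that Meng et al. derive before the lost factor. Their final constant cannot be proved in general, since it already fails on a one-dimensional problem with three components.

In Section 4, we observe that the same estimate gives their theorem on stochastic BFGS.

## 2 Background

Let $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $n\ge2$. Each $f_i$ is twice continuously differentiable, smooth and $\mu_i$-strongly convex, where $\mu_i=0$ is allowed. The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and its minimizer is $w^*$. Write $f^*=f(w^*)$, $\kappa=L/\mu$ and $\bar\mu=\frac1n\sum_i\mu_i$. We use the standard consequences of smoothness and strong convexity,

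$$
f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\tfrac L2\|u\|^2,
\qquad
\|\nabla f(w)\|^2\ge2\mu\,(f(w)-f^*). \tag{1}
$$

For a batch $S$, put $f_S=\frac1{|S|}\sum_{i\in S}f_i$. Given $\tau\ge0$, the R-SSN iteration is

$$
w_{k+1}=w_k-\eta_k\,\mathbf H_k^{-1}\nabla f_{\mathcal G_k}(w_k),
\qquad
\mathbf H_k=\nabla^2f_{\mathcal S_k}(w_k)+\tau I .
$$

Here $\mathcal G_k$ and $\mathcal S_k$ are uniformly random subsets of $\{1,\dots,n\}$ of sizes $b_g$ and $b_s$. They are independent of each other and of the past.

Let $\mu_S$ and $L_S$ be the strong-convexity and smoothness constants of $f_S$. As is implicit in Meng et al., we take $\mu_S\ge\frac1{|S|}\sum_{i\in S}\mu_i$, since this average is always a valid constant. Hence $\mathbb E\,\mu_{\mathcal S_k}\ge\bar\mu$. Let $\tilde\mu\le\mu_S$ and $\tilde L\ge L_S$ for all batches of size $b_s$, with $\tilde\mu+\tau>0$. We abbreviate

$$
\bar m=\bar\mu+\tau,\qquad \tilde M=\tilde L+\tau .
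$$

Interpolation enters through the strong growth condition with constant $\rho\ge1$:

$$
\frac1n\sum_{i=1}^n\|\nabla f_i(w)\|^2\le\rho\,\|\nabla f(w)\|^2\quad\text{for all }w. \tag{SGC}
$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and

$$
c_g=\frac{(\rho-1)(n-b_g)}{(n-1)\,b_g}.
$$

## 3 Subsampled Newton Methods

We first state the convergence theorem (Section 3.1) and then relate it to the printed version (Section 3.2).

### 3.1 Global convergence

**Theorem 1 (Global linear convergence).** *Assume that (a) $f$ is $\mu$-strongly convex, (b) $f$ is $L$-smooth, (c) the regularized subsampled Hessians have eigenvalues in $[\tilde\mu+\tau,\tilde L+\tau]$ as in Section 2, and (d) the SGC holds with constant $\rho$. Run R-SSN from any $w_0$ with (i) step size*

$$
\eta_k=\frac{(\mu_{\mathcal S_k}+\tau)^2}{L\big((\mu_{\mathcal S_k}+\tau)+(L_{\mathcal S_k}+\tau)c_g\big)}
$$

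*and (ii) any fixed batch sizes $b_g,b_s\in\{1,\dots,n\}$. Then each iteration contracts the expected suboptimality by the factor $1-\alpha_\star$, and*

$$
\mathbb E f(w_T)-f^*\le(1-\alpha_\star)^T\,(f(w_0)-f^*),
\qquad
\alpha_\star=\frac{\bar m^2}{\kappa\tilde M(\bar m+c_g\tilde M)} .
$$

Appendix A contains the proof. It writes the update as $w_{k+1}=w_k-v/L$ and shows that $v$ approximates the gradient $g=\nabla f(w_k)$, in the sense that $\mathbb E\|g-v\|^2\le(1-a)\|g\|^2$ for an explicit $a>0$. Such a step retains a fraction $a$ of the decrease guaranteed for gradient descent.

With full batches and $\tau=0$, the one-step bound (4) in the proof has the deterministic factor $1-1/\kappa^2$.

### 3.2 Comparison with the printed rate

Meng et al. state the theorem with $\alpha_\star$ replaced by

$$
\alpha=\min\Big\{\frac{\bar m^2}{2\kappa c_g\tilde M},\ \frac{\bar m}{2\kappa\tilde M}\Big\},
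$$

where a fraction with denominator zero is read as $+\infty$.

**Corollary 1.** *In the setting of Theorem 1,*

$$
\alpha_\star\ge\min\Big\{\frac{\bar m^2}{2\kappa c_g\tilde M^{2}},\ \frac{\bar m}{2\kappa\tilde M}\Big\}.
$$

*If $\tilde M\le1$ or $c_g\tilde M\le\bar m$, then $\alpha_\star\ge\alpha$, so the printed statement holds verbatim.*

The proof is in Appendix A.1. The displayed minimum differs from $\alpha$ only in one exponent of $\tilde M$.

Scaling explains that exponent. Multiplying every $f_i$ and $\tau$ by the same positive number leaves the iterates and $\alpha_\star$ unchanged, but can change $\alpha$. In particular, every problem can be normalized to $\tilde M=1$, and in those units Theorem 1 gives the printed statement in full. The next result shows that the threshold $1$ cannot be raised.

**Proposition 1 (Sharpness).**

1. *For every prescribed $\tilde M>1$, there is a problem satisfying (a)–(d) on which R-SSN with $b_g=b_s=1$ violates the printed bound. This happens for every $T\ge1$, every $w_0\ne w^*$ and every choice of step sizes.*
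2. *There are problems with $c_g>0$ on which Theorem 1 holds with equality for every $T$.*

Appendix B gives the examples and locates the lost factor.

## 4 Stochastic BFGS

The proof uses the Hessian only through its eigenvalue bounds, so it also applies to the update

$$
w_{k+1}=w_k-\eta\,\mathbf B_k\nabla f_{\mathcal G_k}(w_k),
$$

where the symmetric matrix $\mathbf B_k$ is fixed before $\mathcal G_k$ is drawn. This recovers Theorem 4 of Meng et al. with the same constants.

**Corollary 2.** *Assume (a), (b), (d) and $\lambda_1I\preceq\mathbf B_k\preceq\lambda_dI$ with $\lambda_1>0$. With step size $\eta=\lambda_1/\big((1+c_g)L\lambda_d^2\big)$,*

$$
\mathbb E f(w_T)-f^*\le\Big(1-\frac{\lambda_1^2}{\kappa(1+c_g)\lambda_d^2}\Big)^T(f(w_0)-f^*).
$$

The proof is in Appendix A.2.

## 5 Related Work

The closest work is Meng et al. (2020), whose proof builds on that of Bollapragada et al. (2019). We know of no other proof of their theorem and of no earlier correction to it. From these two papers we keep the conditioning on the Hessian batch and the split into mean and variance. The step size and the use of Jensen's inequality to reach $\bar\mu$ are due to Meng et al.

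The completed square (2) below is the standard inequality for gradient descent with errors, used for example by Friedlander and Schmidt (2012). Bounds on the relative gradient error appear as the norm condition in adaptive sampling (Byrd et al., 2012) and as the contraction property in gradient compression (Stich et al., 2018). Our contribution is the observation that the whole R-SSN step, preconditioner included, satisfies such a bound at the prescribed step size.

Other analyses work in the geometry of the preconditioner. O'Leary-Roseberry and Bollapragada (2024) measure the sampling error in an inverse-Hessian norm, and Scott et al. (2025) treat a fixed preconditioner under assumptions stated in its norm. That approach can be adapted to give our one-step bound, by converting smoothness, strong convexity and the noise bound into the new norm at each iteration. Our proof needs none of these conversions.

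There is also a familiar short argument that bounds the linear and quadratic terms in (1) separately, which Meng et al. use for BFGS. It does not prove Theorem 1. For a Hessian estimate with eigenvalues in $[m,M]$, at the prescribed step size, it guarantees a decrease of

$$
\eta_k\Big(\frac1M-\frac{1+c_g}{2(m+c_gM)}\Big)\|\nabla f(w_k)\|^2 .
$$

The coefficient is negative once $(1-c_g)M>2m$. Completing the square keeps the two terms together and avoids this loss.

## 6 Conclusion

Under the strong growth condition, R-SSN is gradient descent with a mean-square relative error below one. Global linear convergence follows directly, for the original step size and all batch sizes. The resulting rate is invariant under rescaling, is attained on simple examples, and corrects the published constant.

## Appendix A. Proof of Theorem 1

*Proof.* Condition on $w_k$ and $\mathcal S_k$. Write $g=\nabla f(w_k)$ and $\nabla f_{\mathcal G_k}(w_k)=g+e$. By Lemma 1 in Appendix C, $\mathbb E_{\mathcal G_k}e=0$ and $\mathbb E_{\mathcal G_k}\|e\|^2\le c_g\|g\|^2$.

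The update is $w_{k+1}=w_k-v/L$, where $v=A(g+e)$ and $A=L\eta_k\mathbf H_k^{-1}$. Completing the square in the first inequality of (1) gives

$$
f(w_{k+1})\le f(w_k)-\frac{\|g\|^2-\|g-v\|^2}{2L}. \tag{2}
$$

Put $m=\mu_{\mathcal S_k}+\tau$ and $M=L_{\mathcal S_k}+\tau$. Since $mI\preceq\mathbf H_k\preceq MI$, the symmetric matrix $A$ has eigenvalues in $[a,\theta]\subset(0,1]$, where

$$
\theta=\frac{m}{m+c_gM},\qquad a=\frac mM\,\theta .
$$

These numbers satisfy $c_g\theta^2=a(1-\theta)\le a(1-a)$. Using $\|I-A\|\le1-a$ and $\|A\|\le\theta$, we obtain

$$
\mathbb E_{\mathcal G_k}\|g-v\|^2
=\|(I-A)g\|^2+\mathbb E_{\mathcal G_k}\|Ae\|^2
\le\big((1-a)^2+c_g\theta^2\big)\|g\|^2
\le(1-a)\|g\|^2. \tag{3}
$$

By (2) and (3), the expected decrease is at least $a\|g\|^2/(2L)$. The second inequality of (1) therefore gives

$$
\mathbb E_{\mathcal G_k}f(w_{k+1})-f^*\le\Big(1-\frac a\kappa\Big)(f(w_k)-f^*). \tag{4}
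$$

It remains to average over $\mathcal S_k$. Since $M\le\tilde M$, we have $a\ge\varphi(m)$, where

$$
\varphi(x)=\frac{x^2}{\tilde M(x+c_g\tilde M)} .
$$

This function is increasing on $x>0$, and it is convex because $\frac{x^2}{x+t}=x-t+\frac{t^2}{x+t}$. As $\mathbb E\,m\ge\bar m$, Jensen's inequality yields

$$
1\ge\mathbb E\,a\ge\varphi(\bar m)=\kappa\alpha_\star .
$$

Taking expectations in (4) and iterating proves the theorem. ∎

### A.1 Proof of Corollary 1

*Proof.* The first claim follows from $\bar m+c_g\tilde M\le2\max\{\bar m,c_g\tilde M\}$. For the second, write

$$
\alpha=\frac{\bar m^2}{2\kappa\tilde M\max\{\bar m,c_g\}} .
$$

Thus $\alpha_\star\ge\alpha$ exactly when $\bar m+c_g\tilde M\le2\max\{\bar m,c_g\}$. Each of the two stated conditions implies this inequality. ∎

### A.2 Proof of Corollary 2

*Proof.* Condition on $w_k$ and $\mathbf B_k$, and take $A=L\eta\mathbf B_k$. Its eigenvalues lie in $[a,\theta]\subset(0,1]$, where

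$$
\theta=\frac{\lambda_1}{(1+c_g)\lambda_d},\qquad a=\frac{\lambda_1^2}{(1+c_g)\lambda_d^2}.
$$

Since $a\le\frac1{1+c_g}$, we have $c_g\theta^2=a\big(1-\frac1{1+c_g}\big)\le a(1-a)$. Hence (2)–(4) hold unchanged, and iterating (4) gives the claim. ∎

## Appendix B. Proof of Proposition 1

*Proof.* Let $d=1$ and $n=2r+1$ for an integer $r\ge1$, and put $p=r/n<\frac12$. For $\varepsilon>0$, define

$$
f_i(w)=\tfrac\varepsilon2w^2\quad(i\le r),\qquad f_i(w)=0\quad(i>r).
$$

Then $f(w)=\frac{p\varepsilon}2w^2$, so $f^*=0$, $\mu=L=\bar\mu=p\varepsilon$ and $\kappa=1$. The SGC holds with equality for $\rho=1/p$. Take $b_g=1$, so that $c_g=\rho-1=1+1/r$.

*Part 1.* Take $b_s=1$, so that $\tilde\mu=0$ and $\tilde L=\varepsilon$. Assumptions (a)–(d) hold for any $\tau>0$. With probability $(1-p)^T$, the first $T$ gradient samples all select zero components, and then $w_T=w_0$. Since $f\ge0$, for any step sizes,

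$$
\mathbb Ef(w_T)\ge(1-p)^Tf(w_0).
$$

Given $\tilde M>1$, choose $r$ with $c_g\le\tilde M$, and set $\tau=\tilde M-\varepsilon$. As $\varepsilon\to0$, we have $\bar m\to\tilde M$ and hence $\alpha\to\frac12$. For small $\varepsilon$ we therefore have $p<\alpha<1$, and the printed bound fails.

*Part 2.* Take $b_s=n$, so that $\tilde L=p\varepsilon$ and $\mathbf H_k=\bar m=\tilde M$. Then $\alpha_\star=1/(1+c_g)=p$ and $\eta_k\mathbf H_k^{-1}=1/\varepsilon$. Each step moves to $0$ with probability $p$ and otherwise stays in place. Hence $\mathbb Ef(w_T)=(1-\alpha_\star)^Tf(w_0)$. ∎

For a concrete case of Part 1, take $n=3$, $\varepsilon=1$ and $\tau=2$. Then $\alpha=7/18$, so the printed theorem asserts $\mathbb Ef(w_1)\le\frac{11}{18}f(w_0)$. In fact $\mathbb Ef(w_1)\ge\frac{12}{18}f(w_0)$.

**The lost factor.** In their Appendix A, Meng et al. reach the one-step rate $c_1^2/\big(c_2(c_1+c_3)\big)$, where in our notation $c_1=\mu/M$, $c_2=L/m$ and $c_3=\mu c_g/m$. This rate equals

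$$
\frac{\mu m^2}{LM(m+c_gM)}=\frac a\kappa ,
$$

in agreement with (4). Their next line has $m+c_g$ in place of $m+c_gM$.

## Appendix C. Common Results

The following lemma is the classical variance formula for sampling without replacement, combined with the SGC. Meng et al. use the same bound, and we prove it here to keep the argument self-contained.

**Lemma 1.** *Assume the SGC, fix $w$, and let $\mathcal G$ be a uniformly random subset of size $b=b_g$. Then $e=\nabla f_{\mathcal G}(w)-\nabla f(w)$ satisfies $\mathbb E\,e=0$ and $\mathbb E\|e\|^2\le c_g\|\nabla f(w)\|^2$.*

*Proof.* We have $e=\frac1b\sum_{i\in\mathcal G}x_i$, where the vectors $x_i=\nabla f_i(w)-\nabla f(w)$ sum to zero. Hence $\mathbb E\,e=0$ and $\sum_{i\ne j}\langle x_i,x_j\rangle=-\sum_i\|x_i\|^2$. The batch contains a given index with probability $\frac bn$, and a given pair with probability $\frac{b(b-1)}{n(n-1)}$. Therefore

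$$
\mathbb E\|e\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|x_i\|^2
=\frac{n-b}{(n-1)b}\cdot\frac1n\sum_i\|x_i\|^2 .
$$

Finally, the SGC gives

$$
\frac1n\sum_i\|x_i\|^2=\frac1n\sum_i\|\nabla f_i(w)\|^2-\|\nabla f(w)\|^2\le(\rho-1)\|\nabla f(w)\|^2 . \qquad ∎
$$
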